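# ORACLE RATES IN FACTOR REGRESSION FOR ARBITRARILY MANY SMALL SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Heterogeneous data often consist of many subpopulations with few samples each. We study the factor regression model of Wang, Li, Shen and Liu (2023), in which group $g$ has $n_g$ samples and $K_g$ latent factors of its own, and all groups share the coefficients of the idiosyncratic signals. Existing error bounds contain a term in the dimension $p$ that does not vanish as the total sample size $n$ grows. We remove this term by means of an exactly unbiased estimating equation that needs only $K_g+1$ samples from a group. Under the sparsity conditions of the original theorem, the resulting estimators attain the minimax rates $\sqrt{s\log(ep/s)/n}$ for $s$-sparse shared coefficients and $n_g^{-1/2}$ for the group-specific coefficients. The number of groups is arbitrary, and $n$ may be arbitrarily large relative to $p$. The group size $K_g+1$ is sharp: with one sample fewer, no number of groups permits consistent estimation. For dense coefficients, we show that the original theorem lacks an identification condition, and we obtain the minimax rate $\sqrt{p/n}$ once it is imposed.

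**Key words and phrases:** Factor models, heterogeneity, incidental parameters, minimax rates, unbiased estimating equations.

## 1. Introduction

Large data sets are frequently assembled from many sites, batches or disease subtypes. Each source has its own latent variation, which may affect both the covariates and the response. Wang et al. (2023) describe such data by a factor regression model with group-specific factor coefficients $\gamma_g^*$ and a shared coefficient vector $\beta^*\in\mathbb R^p$. Their method applies principal component analysis (PCA) in each group and pools the residuals.

Let $n_{\max}$ be the largest group size, let $m_p$ be the row sparsity of the idiosyncratic covariance $\Sigma_u$, and let $\omega_n=p^{-1/2}+\sqrt{\log p/n}$. Their Theorem 1 assumes $\log p=o(n^{2/39})$, $n=o(p^2)$ and $m_p\omega_n=o(1)$, and states the rates

$$
\text{(a) }\frac1{\sqrt{n_g}}+\frac1{\sqrt p},\qquad
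\text{(b) }\frac{n_{\max}^{3/4}+\sqrt{n_{\max}p}+m_p\omega_nn_{\max}}{n},\qquad
\text{(c) }\sqrt s\,\omega_n\Big(m_p+\sqrt{\frac{n_{\max}}n}\Big).\tag{1.1}
$$

These are for $\gamma_g^*$, for a dense $\beta^*$, and for an $s$-sparse $\beta^*$ with $s\omega_n=o(1)$, respectively.

More is known for a single group, a case that goes back to Kneip and Sarda (2011). Ćevid, Bühlmann and Meinshausen (2020) recover the $\ell_1$ rate of the Lasso by a spectral transformation when $p$ is large. Fan, Lou and Yu (2024) obtain the $\ell_2$ rate

$$
\sqrt{\frac{s\log p}n}+\sqrt s\,\|\varphi\|\Big(\frac1p+\sqrt{\frac{\log p}{np}}+\sqrt{\frac{\log p}{n^3}}\Big),\tag{1.2}
$$

where $\varphi$ is the effect of the factors beyond that of the covariates.

For several groups, Fan et al. (2018) use groupwise PCA to estimate a common graph, and Fu and Jiang (2025) use it for transfer learning in regression. The upper bound of Fu and Jiang needs an average group size of at least the order $s\log p$. They also prove that an error of order $\sqrt s/p$ is unavoidable at every sample size, when $\|\varphi\|\asymp1$ and $\Sigma_u$ has bounded absolute row sums but need not be sparse.

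Two questions remain. The first is whether sparsity of $\Sigma_u$, which is part of the model of Wang et al. (2023), removes the nonvanishing term. The second is whether the oracle rate survives when the groups are so small that no loading matrix can be estimated. This is an incidental parameter problem (Neyman and Scott (1948)), with on the order of $np$ nuisance parameters. We answer both questions positively with one new procedure, and we determine the smallest group size for which this is possible.

Several ingredients are classical. Vanishing minors are the tetrad constraints of factor analysis (Drton, Sturmfels and Sullivant (2007)). The formula for an expected Gram determinant appears in van der Vaart (1965), and Dereziński, Warmuth and Hsu (2022) use related identities for unbiased regression. Bias correction by imaginary noise is due to Stefanski (1989) and Novick and Stefanski (2002). Exact separation of low-rank and sparse matrices was studied by Chandrasekaran et al. (2011), and our covariance iteration is modeled on Netrapalli et al. (2014); see also Zhang, Cai and Wu (2022). Our contribution is an instrument for factor regression built from these ideas, its analysis, and the threshold for the group size.

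Section 2 constructs the instrument, and Section 3 defines the estimators. Section 4 gives upper and lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Motivation and Model Framework

### 2.1. Motivation

There are $G$ groups, and $n=\sum_gn_g$. Sample $i$ of group $g$ satisfies

$$
x_{g,i}=\Lambda_g'f_{g,i}+u_{g,i},\qquad y_{g,i}=f_{g,i}'\gamma_g^*+u_{g,i}'\beta^*+\epsilon_{g,i},\tag{2.1}
$$

where $\Lambda_g\in\mathbb R^{K_g\times p}$. Only $(x_{g,i},y_{g,i})$ is observed. The samples are independent, and identically distributed within a group. The variables $f_{g,i}$, $u_{g,i}$ and $\epsilon_{g,i}$ are centered and mutually uncorrelated, with $\operatorname{cov}(f_{g,i})=I$ and $\operatorname{cov}(u_{g,i})=\Sigma_u$. Each row of $\Sigma_u$ has at most $m_p$ nonzero entries.

We treat $K_g$ as known, as do Fan, Lou and Yu (2024). Estimates that are simultaneously correct with probability tending to one may be substituted. As in the theory of Wang et al. (2023), the groups have mean zero. Unknown means can be removed by taking normalized differences of disjoint pairs of samples, which doubles the required group size.

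Put $\varphi_g=\gamma_g^*-\Lambda_g\beta^*$. Then

$$
y_{g,i}-x_{g,i}'\beta^*=f_{g,i}'\varphi_g+\epsilon_{g,i}.\tag{2.2}
$$

If the factors were observed, a linear combination of $K_g+1$ samples would cancel them, as in the panel model of Chamberlain (1992). Substituting estimated factors leaves a bias that pooling need not average out. We therefore seek a function of the covariates that is exactly orthogonal to (2.2).

### 2.2. An unbiased instrument

A *block* is a set of $m=K_g+1$ samples from group $g$, with data $X\in\mathbb R^{m\times p}$ and $Y\in\mathbb R^m$. Throughout, a prime denotes transposition without complex conjugation.

Let $\Sigma$ be a real symmetric matrix, regarded as a working value of $\Sigma_u$. Let $\zeta_1,\dots,\zeta_m$ be independent $N(0,I_p)$ vectors, independent of the data. Put $\xi_i=(-\Sigma)^{1/2}\zeta_i$, where the complex square root is taken in an eigenbasis of $\Sigma$. Thus $\mathbb E\xi_i\xi_i'=-\Sigma$. Let $\tilde X$ have rows $\tilde x_i'=(x_i+\xi_i)'$, and set

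$$
\Gamma=\tilde X\tilde X'/p,\qquad A=\operatorname{adj}(\Gamma)/m!,
$$

where $\operatorname{adj}$ is the adjugate. With $\mathbb E_\zeta$ denoting integration over the $\zeta_i$ only, define

$$
Z=\mathbb E_\zeta(A\tilde X),\qquad W=\mathbb E_\zeta(\tilde X'A\tilde X),\qquad a=\mathbb E_\zeta\operatorname{tr}A,\qquad w=\operatorname{tr}(W)/m.\tag{2.3}
$$

By the formula for Gaussian moments, these are real polynomials in $X$ and $\Sigma$. They can be evaluated in polynomial time when $K_g$ is bounded. For example, if $K_g=1$, the first row of $Z$ is the transpose of

$$
\{(\|x_2\|^2-\operatorname{tr}\Sigma)I-(x_2x_2'-\Sigma)\}x_1/(2p).
$$

Lemma 1 shows that, for every $p$, $\Lambda_g$ and $\gamma_g^*$,

$$
\mathbb E\{Z'(Y-X\beta^*)\}=0\quad\text{when }\Sigma=\Sigma_u.\tag{2.4}
$$

The only nuisance parameter left is $\Sigma_u$, which is common to all groups.

## 3. Model Estimation

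Cut group $g$ into $\lfloor n_g/(K_g+1)\rfloor$ disjoint blocks, and let $N$ be the total number of blocks. Divide the blocks, without looking at the data, into two halves whose sizes differ by at most one. An estimator is set to zero whenever it is undefined.

### 3.1. Estimation of the homogeneous covariance

Let $R=\lceil\log_{16}N\rceil$ and $t_r=D\,4^r\sqrt{\log p/N}$, where $D$ is a large constant. Within one half, choose disjoint batches $\mathcal B_0,\dots,\mathcal B_R$, where $\mathcal B_r$ has $\lfloor N/2^{r+3}\rfloor$ blocks.

1. Let $\Sigma_R$ be $I_p$ times the average of $\lambda_{\min}(XX'/p)$ over $\mathcal B_R$.
2. For $r=R-1,\dots,0$:
   - (a) Average (2.3) over $\mathcal B_r$, with working value $\Sigma_{r+1}$, to obtain $\bar W$, $\bar a$ and $\bar w$.
   - (b) Soft-threshold every entry of $\Sigma_{r+1}+\bar W/\bar a$ at level $t_r$, and call the result $S_r$.
   - (c) Obtain $\Sigma_r$ by adding to $S_r$ the multiple of $I_p$ that makes $\operatorname{tr}\Sigma_r=\operatorname{tr}\Sigma_{r+1}+\bar w/\bar a$.
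3. Return $\hat\Sigma=\Sigma_0$.

We run this procedure on each half.

### 3.2. Estimation of regression coefficients

For each block $b$, compute $Z_b$ with the $\hat\Sigma$ from the opposite half. This is cross-fitting (Chernozhukov et al. (2018)). Put

$$
\hat\Psi=\frac1N\sum_bZ_b'X_b,\qquad\hat\psi=\frac1N\sum_bZ_b'Y_b.
$$

Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ with the largest moduli. We define

$$
\hat\beta^{\rm dense}=\hat\Psi^{-1}\hat\psi,\qquad
\hat\beta^{\rm sparse}\in\operatorname{argmin}\{\|\beta\|_1:\|\hat\psi-\hat\Psi\beta\|_{(k)}\le\lambda\}.\tag{3.1}
$$

The second is a convex program. For $k=1$ it is a Dantzig selector with instruments (Candès and Tao (2007); Gautier and Tsybakov (2011)).

Finally, let $(X_g,Y_g)$ be all the data of group $g$, and take $\hat\Sigma$ from the first half. The rows of $\hat\Lambda_g$ are the $K_g$ leading unit eigenvectors of $X_g'X_g/n_g-\hat\Sigma$, each multiplied by the square root of its eigenvalue. Given an estimator $\hat\beta$, set

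$$
\hat\gamma_g=(\hat\Lambda_g\hat\Lambda_g')^{-1}\hat\Lambda_g\,(X_g'Y_g/n_g-\hat\Sigma\hat\beta).\tag{3.2}
$$

## 4. Theoretical Properties

For a matrix, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ denote the spectral norm, the largest absolute column sum and the largest absolute entry. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_q$ is the $\ell_q$ norm. For a random element $V$, let $\|V\|_{L_q}=(\mathbb E\|V\|^q)^{1/q}$. Let $\Pi_g$ be the projection onto the row space of $\Lambda_g$, and let $Q_g=I-\Pi_g$. Define

$$
\bar\varphi=\max_g\|\varphi_g\|,\qquad
\rho_n=\min\Big\{1,\,m_p\sqrt{\frac{\log p}n}\Big\},\qquad
\Delta=\lambda_{\min}\Big(\sum_g\frac{n_g}nQ_g\Big).
$$

Note that $\Delta=0$ exactly when all the loading spaces share a direction.

### 4.1. Consistency of the proposed method

Fix constants $K\ge1$ and $M\ge3$.

**Assumption 1 (Pervasiveness).** *For every $g$, we have $1\le K_g\le K$ and $\|\Lambda_g\|_{\max}\le M$, and the eigenvalues of $\Lambda_g\Lambda_g'/p$ lie in $[1/M,M]$.*

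**Assumption 2.** *For all $g$, all $q\ge1$ and all unit vectors $v$ of the appropriate dimension, $\|v'f_{g,i}\|_{L_q}\le M\sqrt q$ and $\|v'u_{g,i}\|_{L_q}\le M\sqrt q$. Moreover, $\|u_{g,i}'u_{g,i}-\operatorname{tr}\Sigma_u\|_{L_4}\le M\sqrt p$ and $\|\epsilon_{g,i}\|_{L_4}\le\sigma$.*

**Assumption 3.** *$\lambda_{\min}(\Sigma_u)\ge1/M$ and $\|\Sigma_u\|_1\le M$.*

Apart from the explicit moment bound on the noise, these conditions are contained in Assumptions 1–4 of Wang et al. (2023).

**Theorem 1.** *For every $\delta\in(0,1)$ there are positive constants $D$, $C$ and $c$, depending only on $(M,K,\delta)$, with the following property. Suppose that Assumptions 1–3 hold, and that*

$$
n_g\ge K_g+1\ \text{ for all }g,\qquad m_p\le cp,\qquad(\log p)^7\le n.\tag{4.1}
$$

*For $1\le k\le p$, let*

$$
\lambda_k=\Big(\sigma+\frac{\bar\varphi}{\sqrt p}\Big)\sqrt{\frac{k\log(ep/k)}n}+\frac{\sqrt k\,\bar\varphi\,\rho_n}p.\tag{4.2}
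$$

*Then each of the following holds with probability at least $1-\delta$.*

*(a) Fix $g$ with $n_g\ge C$, and suppose that $\sigma,\|\beta^*\|,\|\gamma_g^*\|\le M$. There is an orthogonal matrix $O_g$ such that $p^{-1/2}\|\hat\Lambda_g-O_g\Lambda_g\|\le C(n_g^{-1/2}+\rho_n/p)$ and, for any $\hat\beta$ in (3.2),*

$$
\|\hat\gamma_g-O_g\gamma_g^*\|\le C\Big\{\frac1{\sqrt{n_g}}+\frac{\rho_n(1+\|\beta^*\|_1)}p+\frac{\|\hat\beta-\beta^*\|}{\sqrt p}\Big\}.
$$

*(b) If $(\log n)^K\sqrt{p/n}+\rho_n\le c\Delta$, then $\|\hat\beta^{\rm dense}-\beta^*\|\le C\lambda_p/\Delta$.*

*(c) Suppose that $\beta^*$ is $s$-sparse, $s\le cp$ and $s\log(ep/s)\le cn$. If $k\le s$ and $\lambda\ge C\lambda_k$ in (3.1), then $\|\hat\beta^{\rm sparse}-\beta^*\|\le C\sqrt{s/k}\,\lambda$.*

The number of groups appears in neither the conditions nor the constants. Both terms of (4.2) vanish as $n\to\infty$ with $p$ fixed. For bounded coefficients the bounds simplify.

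**Corollary 1.** *In addition to the conditions of Theorem 1, suppose that $\sigma,\|\beta^*\|,\max_g\|\gamma_g^*\|\le M$ and*

$$
m_p\sqrt{s\log p}\le p,\tag{4.3}
$$

*where $s=p$ in the dense case. In the sparse case, take $k=s$ and let $\lambda$ be a large constant times $\sqrt{s\log(ep/s)/n}$. In the dense case, let $\Delta\ge1/M$. Then the conclusions of Theorem 1 become*

$$
\|\hat\gamma_g-O_g\gamma_g^*\|\le\frac C{\sqrt{n_g}},\qquad
\|\hat\beta^{\rm dense}-\beta^*\|\le C\sqrt{\frac pn},\qquad
\|\hat\beta^{\rm sparse}-\beta^*\|\le C\sqrt{\frac{s\log(ep/s)}n},
$$

*where $\hat\gamma_g$ uses the corresponding estimator of $\beta^*$.*

The conditions behind (1.1c) imply $m_p=o(\sqrt p)$, $s=o(\sqrt p)$ and $s\log p=o(n)$. Hence they imply all our growth conditions for the sparse case, including (4.3). Corollary 1 removes $p^{-1/2}$ from (1.1a), and removes both $p^{-1/2}$ and $m_p$ from (1.1c). It also drops the restriction $n=o(p^2)$. If $s$ is unknown, the choice $k=1$ with $\lambda\asymp\sqrt{\log p/n}$ gives the rate $\sqrt{s\log p/n}$.

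The result is an improvement even for one group, because (4.2) replaces the term $1/p$ in (1.2) by $\rho_n/p$. The lower bound of Fu and Jiang (2025) shows that this requires some restriction on $\Sigma_u$ beyond Assumption 3. Ours allows a constant fraction of each row to be nonzero.

Sparsity of $\Sigma_u$ is not needed to handle small groups. If we set every $t_r=\infty$, the same proof gives Theorem 1 with $\rho_n$ replaced by one, and with $m_p\le cp$ replaced by $p\ge C$.

### 4.2. Lower bounds

The rates in Corollary 1 cannot be improved, even if the loadings and $\Sigma_u$ are known.

**Theorem 2.** *There are constants $c,C>0$, depending only on $M$, with the following property. Let $p\ge C$, and fix any group sizes and any loadings satisfying Assumption 1. Let $f_{g,i}$, $u_{g,i}$ and $\epsilon_{g,i}$ be independent standard Gaussian. For any estimators, each event below has probability at least $c$ for some coefficients with $\|\beta^*\|\le1$ and $\max_g\|\gamma_g^*\|\le1$.*

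*(a) $\|\hat\gamma_g-O\gamma_g^*\|\ge c/\sqrt{n_g}$ for all orthogonal $O$.*

*(b) $\|\hat\beta-\beta^*\|\ge c\min\{1,\sqrt{p/n}+(n\Delta)^{-1/2}\}$.*

*(c) $\|\hat\beta-\beta^*\|\ge c\min\{1,\sqrt{s\log(ep/s)/n}\}$, where $\beta^*$ is $s$-sparse.*

Except for the term in $\Delta$, these are the familiar bounds for linear regression. That term shows that a dense $\beta^*$ cannot be estimated consistently when $\Delta=0$.

In particular, Theorem 1(b) of Wang et al. (2023) does not hold as stated. Take $\Sigma_u=I$, $\Lambda_g=(1,\dots,1)$ for all $g$, and $n\asymp p^{3/2}$. All their conditions hold and (1.1b) tends to zero, but $\Delta=0$. Our Theorem 1(b) supplies the missing condition.

Our last result shows that the first condition in (4.1) is sharp.

**Theorem 3.** *For every $K\ge1$ there are constants $M_0$ and $t_0\in(0,1)$, depending only on $K$, with the following property. Let $p>K$, let $G$ be arbitrary, and let $n_g\le K_g=K$ for all $g$. Consider the models (2.1) that satisfy Assumptions 1–3 with $M=\sigma=M_0$, and have $\Sigma_u=I$, $\operatorname{var}(\epsilon_{g,i})=1$, $\|\gamma_g^*\|\le1$ and $\beta^*\in\{0,(t_0,0,\dots,0)'\}$. Over this class,*

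$$
\inf_{\hat\beta}\ \sup\ \mathbb P(\|\hat\beta-\beta^*\|\ge t_0/2)\ge1/2.
$$

Thus one additional sample per group separates impossibility from the oracle rate. The construction uses the full model (2.1), in which the latent variables are uncorrelated but may be dependent, and their laws may vary between groups. We make no such claim for the Gaussian submodel.

## 5. Conclusion

Shared coefficients in heterogeneous factor regression can be estimated at the oracle rate without estimating the factors or loadings of any group. It suffices, and is necessary in the worst case, for each group to have one more sample than it has factors.

Some questions remain open. We have not shown that the second term of (4.2) is optimal when (4.3) fails, and our dense bounds do not match as $\Delta\to0$. The condition $(\log p)^7\le n$ is weaker than that of Wang et al. (2023), but Fan, Lou and Yu (2024) do not need it for one group. Choosing $K_g$ in very small groups, and the numerical performance of the method, are not studied here.

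## Supplementary Material

### S1. Supporting lemmas

Constants $C$ and $c$ depend only on $(M,K,\delta)$ and may change between lines. Because $m_p\ge1$, condition (4.1) lets us assume that $p$ and $n$ exceed any given constant. It also gives $n/(2K+2)\le N\le n$. It is enough to bound each failure probability by an absolute multiple of $\delta$.

For a single block we drop the subscript $g$. Write $\kappa=K_g$, $m=\kappa+1$ and $X=F\Lambda+U$, and put

$$
L=\Lambda'\Lambda,\quad d=\det(\Lambda\Lambda'/p),\quad E=\Sigma_u-\Sigma,\quad H=(L+E)/p,\quad\eta=\|E\|_1+|\operatorname{tr}E|.
$$

Assumption 1 gives $\|L\|_{\max}\le C$, $\|\Pi\|_{\max}\le C/p$ and $M^{-K}\le d\le M^K$. We repeatedly use

$$
\|B_1B_2\|_{\max}\le\min\{\|B_1\|_{\max}\|B_2\|_1,\ \|B_1'\|_1\|B_2\|_{\max}\}.
$$

A nonrandom $\Sigma$ is *admissible* if $\|E\|_1\le3M$ and $|\operatorname{tr}E|\le C_0\sqrt p$. The constant $C_0\ge1$ is fixed in Section S2, using only Lemma 3(a).

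Let $e_j(B)$ be the sum of the principal minors of $B$ of order $j$, with $e_0=1$. Put $T_j(B)=\sum_{i=0}^j(-1)^ie_{j-i}(B)B^i$. Differentiating $\det\{I+z(B+tB_1)\}$ in $t$ and comparing powers of $z$ gives

$$
\frac{d}{dt}e_{j+1}(B+tB_1)\Big|_{t=0}=\operatorname{tr}\{T_j(B)B_1\}.\tag{S.1}
$$

In an eigenbasis of a symmetric $B$, the matrix $T_j(B)$ is therefore diagonal. Its $i$th entry is the $j$th elementary symmetric function of the eigenvalues other than the $i$th. Since $L$ has rank $\kappa$,

$$
e_\kappa(L/p)=d,\qquad e_m(L/p)=0,\qquad T_\kappa(L/p)=dQ.\tag{S.2}
$$

**Lemma 1.** *Let $v\in\mathbb C^m$ be such that the pairs $(\tilde x_i,v_i)$ are i.i.d. and square integrable. Then $\mathbb E(\tilde X'Av)=T_\kappa(H)\,\mathbb E(\tilde x_1v_1)$. Moreover,*

$$
\mathbb EW=T_\kappa(H)(L+E),\qquad\mathbb Ea=e_\kappa(H),\qquad\mathbb Ew=p\,e_m(H).
$$

*Proof.* Let $(\alpha_i,b_i)$, $i\le j$, be i.i.d. pairs of square integrable vectors in $\mathbb C^p$. By the Cauchy–Binet formula, $\det(\alpha_i'b_l)_{i,l\le j}$ is a sum, over sets $S$ of $j$ coordinates, of products of two minors. Expand both minors and use independence. The product indexed by $S$ has mean $j!$ times the principal minor of $\mathbb E\alpha_1b_1'$ on $S$. Hence

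$$
\mathbb E\det(\alpha_i'b_l)_{i,l\le j}=j!\,e_j(\mathbb E\alpha_1b_1').\tag{S.3}
$$

Fix $z\in\mathbb R^p$, and take $j=m$, $\alpha_i=\tilde x_i/p+tv_iz$ and $b_i=\tilde x_i$. The determinant equals $\det\Gamma+t\,z'\tilde X'\operatorname{adj}(\Gamma)v$, while $\mathbb E\alpha_1b_1'=H+tz\,\mathbb E(v_1\tilde x_1)'$. Comparing the coefficients of $t$ by (S.1) proves the first claim.

Taking $v$ to be the columns of $\tilde X$ gives $\mathbb EW$. The trace of $\operatorname{adj}(\Gamma)$ is a sum of $m$ principal minors of order $\kappa$, and $w=p\,\mathbb E_\zeta\det\Gamma/m!$. The last two formulas therefore follow from (S.3). ∎

Since $\mathbb E\{\tilde x_1(f_1'\varphi+\epsilon_1)\}=\Lambda'\varphi$ and $Q\Lambda'=0$, Lemma 1 and (S.2) prove (2.4).

**Lemma 2.** *If $\Sigma$ is admissible, then*

$$
|e_\kappa(H)-d|+\|T_\kappa(H)-dQ\|_1\le\frac{C\eta}p,\qquad
|p\,e_m(H)-d\operatorname{tr}E|\le C\Big(\|E\|_1+\frac{|\operatorname{tr}E|}{\sqrt p}\Big).
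$$

*Proof.* Let $H_t=(L+tE)/p$ for $0\le t\le1$. Then $\|H_t\|_{\max}\le C/p$, so $\|H_t\|_1\le C$ and $|e_j(H_t)|\le C$ for $j\le m$. For $1\le i\le m$,

$$
|\operatorname{tr}(H_t^iE)|\le p\|H_t\|_{\max}\|H_t^{i-1}E\|_1\le C\|E\|_1.
$$

By (S.1), for $1\le j\le m$,

$$
\Big|p\frac d{dt}e_j(H_t)-e_{j-1}(H_t)\operatorname{tr}E\Big|\le C\|E\|_1.\tag{S.4}
$$

Thus $|e_j(H_t)-e_j(H_0)|\le C\eta/p$. Also $\|H_1^i-H_0^i\|_1\le C\|E\|_1/p$. The first claim follows from the definition of $T_\kappa$ and (S.2). For the second, integrate (S.4) with $j=m$, and use $|e_\kappa(H_t)-d|\le C\eta/p\le C/\sqrt p$. ∎

**Lemma 3.** *Let $\Gamma_0=F\Lambda\Lambda'F'/p$ and $A_0=\operatorname{adj}(\Gamma_0)/m!$.*

*(a) $\|\lambda_{\min}(XX')-\operatorname{tr}\Sigma_u\|_{L_4}\le C\sqrt p$, where $C$ depends only on $(M,K)$.*

*(b) $A_0$ is positive semidefinite, and $A_0F=0$.*

*(c) If $\Sigma$ is admissible, the entries of $X$ and $\tilde X$ have $L_q$ norms at most $C\sqrt q$. Moreover, $\|A\|_{L_{12}}\le C$ and*

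$$
\|(1+\|F\|)(A-A_0)\|_{L_3}+\|\det\Gamma\|_{L_3}\le C/\sqrt p.
$$

*Proof.* The matrix $\Gamma_0$ is positive semidefinite and singular. Hence $A_0$ is positive semidefinite and $A_0\Gamma_0A_0=0$. This gives $A_0F\Lambda=0$, and (b) follows because $\Lambda$ has full row rank.

For (c), we have $\|\Sigma\|\le4M$. The real and imaginary parts of $\tilde u_i=u_i+\xi_i$ are therefore uniformly sub-Gaussian, which gives the bound on the entries. Next,

$$
p(\Gamma-\Gamma_0)_{ij}=f_i'\Lambda\tilde u_j+f_j'\Lambda\tilde u_i+\tilde u_i'\tilde u_j.
$$

The first two terms have $L_4$ norm at most $C\sqrt p$, by the Cauchy–Schwarz inequality. For $i\ne j$, so does the third, by conditioning on $\tilde u_j$. For $i=j$, write

$$
\tilde u_i'\tilde u_i=(u_i'u_i-\operatorname{tr}\Sigma_u)+2u_i'\xi_i-(\zeta_i'\Sigma\zeta_i-\operatorname{tr}\Sigma)+\operatorname{tr}E.
$$

Each of the four terms has $L_4$ norm at most $C\sqrt p$. Thus $\|\Gamma-\Gamma_0\|_{L_4}\le C/\sqrt p$.

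The adjugate and determinant are polynomials of degree at most $K+1$, and $\det\Gamma_0=0$. Hence

$$
\|A-A_0\|+|\det\Gamma|\le C\|\Gamma-\Gamma_0\|(1+\|\Gamma\|+\|\Gamma_0\|)^K.
$$

Every fixed moment of $\|\Gamma\|$, $\|\Gamma_0\|$ and $\|F\|$ is bounded. Hölder's inequality now proves (c).

The same entrywise calculation, without the $\xi_i$, gives $\|XX'-(\operatorname{tr}\Sigma_u)I-p\Gamma_0\|_{L_4}\le C\sqrt p$. Weyl's inequality and $\lambda_{\min}(\Gamma_0)=0$ prove (a). ∎

**Lemma 4.** *Let $(\alpha_b,v_b)\in\mathbb C\times\mathbb C^J$, $b\le N_0$, be independent pairs. Suppose that $\|\alpha_b\|_{L_3}\le1$, and that $\|v_{bj}\|_{L_q}\le q$ for all $j$ and all $q\ge1$. For $1\le k\le J$ and $\ell=\lceil\log(eJ/k)\rceil$,*

$$
\mathbb E\Big\|\frac1{N_0}\sum_b\{\alpha_bv_b-\mathbb E(\alpha_bv_b)\}\Big\|_{(k)}\le C\sqrt{\frac{k\ell}{N_0}}\Big(1+\frac{\ell^7}{N_0}\Big)^{1/6}.
$$

*Proof.* Let $V_j=\sum_b|v_{bj}|^6$. For an integer $1\le r\le\ell$, write $V_j^r=\sum_b|v_{bj}|^6V_j^{r-1}$. Separate the $b$th term of $V_j$, expand, and use independence. This gives

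$$
\mathbb EV_j^r\le N_0\sum_{i=0}^{r-1}\binom{r-1}i(6i+6)^{6i+6}\,\mathbb EV_j^{r-1-i}
\le N_0\sum_{i=0}^{r-1}(6i+6)^6(6^6\ell^7)^i\,\mathbb EV_j^{r-1-i}.
$$

Since $\sum_i(6i+6)^62^{-i}<\infty$, induction yields $\mathbb EV_j^r\le\{C(N_0+\ell^7)\}^r$.

Put $q=6\ell$. Symmetrization, Khintchine's inequality and two applications of Hölder's inequality give

$$
\begin{aligned}
\mathbb E\Big\|\sum_b\{\alpha_bv_b-\mathbb E(\alpha_bv_b)\}\Big\|_q
&\le C\sqrt q\ \mathbb E\Big\{\sum_j\Big(\sum_b|\alpha_bv_{bj}|^2\Big)^{q/2}\Big\}^{1/q}\\
&\le C\sqrt q\ \mathbb E\Big\{\Big(\sum_b|\alpha_b|^3\Big)^{1/3}\Big(\sum_jV_j^\ell\Big)^{1/q}\Big\}\\
&\le C\sqrt q\,N_0^{1/3}J^{1/q}(N_0+\ell^7)^{1/6}.
\end{aligned}
$$

Finally, $\|v\|_{(k)}\le k^{1/2-1/q}\|v\|_q$ and $(J/k)^{1/q}\le e$. ∎

Lemma 4 does not require $\alpha_b$ and $v_b$ to be independent. We apply it to block statistics that are sums of at most $(K+1)^2$ terms $\alpha v$, where $v$ is $\tilde x_i$, $\tilde x_i\tilde x_j'$ or $\tilde x_ix_j'$. Matrices are read as vectors. By Jensen's inequality, the bound remains valid after $\mathbb E_\zeta$ is applied.

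### S2. The covariance estimator

**Proposition 1.** *Under Assumptions 1–3 and (4.1), with probability at least $1-3\delta$, the matrix $\hat\Sigma$ is admissible and*

$$
\|\hat\Sigma-\Sigma_u\|_1\le C\rho_n,\qquad|\operatorname{tr}(\hat\Sigma-\Sigma_u)|\le C(\rho_n+\sqrt{p/n}).
$$

*Proof.* Define

$$
\alpha_r=\|\Sigma_u-\Sigma_r\|_1,\quad h_r=|\operatorname{tr}(\Sigma_u-\Sigma_r)|,\quad\theta_r=4^r/\sqrt N,\quad\varrho_r=\min\{M,2m_pt_r\}.
$$

We prove by downward induction that

$$
\alpha_r\le3\varrho_r,\qquad h_r\le C_0\sqrt p,\qquad h_r\le C_2(\varrho_r+\sqrt p\,\theta_r).\tag{S.5}
$$

The first two inequalities imply admissibility. The constants are chosen in the order $C_0,C_1,C_2,D,c$.

*Initial value.* By Lemma 3(a) and Markov's inequality, we can fix $C_0$ so that $h_R\le C_0\sqrt p$ with probability at least $1-\delta$. Then $\alpha_R\le2M+C_0/\sqrt p\le3M$. We have $\theta_R\ge1$, and $\varrho_R=M$ if $D\ge M$. Thus (S.5) holds for $r=R$ if $C_2\ge C_0$.

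*One update.* Condition on the earlier batches, suppose that (S.5) holds at $r+1$, and take $\Sigma=\Sigma_{r+1}$. Let $\nu_r=2^{5r/3}/\sqrt N$. Then $\nu_r\le\theta_r$, and $\nu_r\le CN^{-1/12}$ because $2^R\le2N^{1/4}$.

The batch has at least $N/2^{r+4}$ blocks. Lemmas 3 and 4, with $J=p^2$ and $k=1$, give

$$
\mathbb E\|\bar W-\mathbb E\bar W\|_{\max}\le C2^{2r/3}\sqrt{\log p/N}.
$$

Lemma 3 also gives $\|a\|_{L_2}\le C$ and $\|w\|_{L_2}\le C\sqrt p$. By Markov's inequality, with conditional probability at least $1-\delta2^{-r}$,

$$
\|\bar W-\mathbb E\bar W\|_{\max}\le C\nu_r\sqrt{\log p},\qquad|\bar a-\mathbb E\bar a|\le C\nu_r,\qquad|\bar w-\mathbb E\bar w|\le C\nu_r\sqrt p.
$$

By Lemmas 1 and 2, each block satisfies

$$
\|\mathbb EW-dE\|_{\max}=\|-d\Pi E+\{T_\kappa(H)-dQ\}(L+E)\|_{\max}\le C\eta/p.
$$

Let $\bar d$ be the batch average of $d$. The same lemmas give $|\bar a-\bar d|\le C(\eta/p+\nu_r)$, so $\bar a\ge M^{-K}/2$. Now write

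$$
\bar W/\bar a-E=\{\bar W-\bar dE+(\bar d-\bar a)E\}/\bar a,
$$

and use the analogous identity for $\bar w/\bar a-\operatorname{tr}E$. Lemma 2 and admissibility yield a constant $C_1$ such that

$$
\|\Sigma_{r+1}+\bar W/\bar a-\Sigma_u\|_{\max}\le C_1\{(\alpha_{r+1}+h_{r+1})/p+\nu_r\sqrt{\log p}\},\tag{S.6}
$$

$$
h_r\le C_1\{\alpha_{r+1}+h_{r+1}/\sqrt p+\nu_r\sqrt p\}.\tag{S.7}
$$

*Closing the induction.* By (S.7), $h_r\le C_1(3M+C_0+\nu_r\sqrt p)\le C_0\sqrt p$ for large $p$ and $N$. Since $\varrho_{r+1}\le4\varrho_r$ and $\theta_{r+1}=4\theta_r$, (S.7) also gives

$$
h_r\le C_1\{12\varrho_r+4C_2p^{-1/2}(\varrho_r+\sqrt p\,\theta_r)+\sqrt p\,\theta_r\}.
$$

This is at most $C_2(\varrho_r+\sqrt p\,\theta_r)$ if $C_2\ge24C_1$ and $\sqrt p\ge8C_1$.

Next, the right side of (S.6) is at most

$$
C_1\{8(3+C_2)m_p/p+(4C_2+1)/D\}\,t_r\le t_r,
$$

provided that $D$ is large and $c$ is small. Soft-thresholding at a level no smaller than the error gives $|(S_r-\Sigma_u)_{ij}|\le\min\{|(\Sigma_u)_{ij}|,2t_r\}$. Hence $\|S_r-\Sigma_u\|_1\le\varrho_r$.

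The multiple of $I_p$ added in step 2(c) has norm at most $\varrho_r+h_r/p$, so $\alpha_r\le2\varrho_r+h_r/p$. If $\varrho_r=M$, then $h_r/p\le C_0/\sqrt p\le\varrho_r$. Otherwise $\varrho_r\ge\theta_r$, and $h_r/p\le2C_2\varrho_r/\sqrt p\le\varrho_r$. This proves (S.5).

The failure probabilities sum to at most $3\delta$, and the case $r=0$ is the proposition. ∎

If every $t_r=\infty$, then $S_r=0$ and $\varrho_r=M$. The induction then needs neither (S.6) nor the condition on $m_p$. This justifies the last remark of Section 4.1.

### S3. Proofs of Theorem 1 and Corollary 1

In Steps 1 and 2 we treat each half separately and add the two bounds. We condition on the opposite half, and work on the event that its covariance estimate satisfies Proposition 1. The blocks being summed are then independent, $\Sigma$ is admissible, and

$$
\eta/p\le C\{\rho_n/p+(np)^{-1/2}\}.\tag{S.8}
$$

*Step 1: the estimating equation.* By (2.2) and Lemma 3(b),

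$$
Z'(Y-X\beta^*)=\mathbb E_\zeta\big[\tilde X'\{(A-A_0)F\varphi+A\epsilon\}\big].
$$

By Lemma 3(c), the vector in braces has $L_3$ norm at most $C(\sigma+\bar\varphi/\sqrt p)$. By Lemma 1, the mean of the left side is $\{T_\kappa(H)-dQ\}\Lambda'\varphi$. By Lemma 2, the entries of this mean are at most $C\bar\varphi\eta/p$ in modulus. Lemma 4, (S.8) and Markov's inequality therefore give

$$
\|\hat\psi-\hat\Psi\beta^*\|_{(k)}\le C\lambda_k.\tag{S.9}
$$

*Step 2: the matrix $\hat\Psi$.* Let $|B|_s$ be the supremum of $|v'Bz|$ over $s$-sparse unit vectors $v$ and $z$. Then

$$
|B|_s\le\|\operatorname{vec}B\|_{(s^2)}\le s\|B\|_{\max},\qquad|B|_p=\|B\|.
$$

Put $\theta=\sqrt{s\log(ep/s)/n}$, with $s=p$ for part (b). In both parts $\theta\le1$.

Since $A_0F=0$ and $\mathbb E_\zeta\tilde X=X$,

$$
Z'X=U'A_0U+\mathbb E_\zeta\{\tilde X'(A-A_0)X\}.\tag{S.10}
$$

By Lemmas 1 and 2, $\mathbb E(Z'X)=T_\kappa(H)(L+\Sigma_u)$ differs from $dQ\Sigma_u$ by at most $C\eta/p$ in each entry.

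Apply Lemmas 3(c) and 4, with $J=p^2$ and $k=s^2$, to the last term of (S.10). Its centered average has expected $|\cdot|_s$ norm at most $Cs\sqrt{\log(ep/s)/(np)}\le C\theta$. Define

$$
\Psi_0=\frac1N\sum_bd_bQ_b\Sigma_u,\qquad\Phi=\frac1N\sum_bU_b'A_{0,b}U_b.
$$

By Markov's inequality and (S.8),

$$
\hat\Psi=\Psi_0+(\Phi-\mathbb E\Phi)+\mathcal R,\qquad|\mathcal R|_s\le C(\theta+s\rho_n/p).\tag{S.11}
$$

*Step 3: truncation.* The matrix $\Phi$ does not involve $\hat\Sigma$. For $\tau\ge1$, let $\Phi_\tau$ retain only its summands with $\|A_{0,b}\|\le\tau$. Then $\Phi\succeq\Phi_\tau$ by Lemma 3(b). Since $\|A_0\|\le C(1+\|F\|)^{2K}$, sub-Gaussianity and the Cauchy–Schwarz inequality give

$$
\mathbb P(\|A_0\|>\tau)+\|\mathbb E\Phi-\mathbb E\Phi_\tau\|\le C\exp(-c\tau^{1/K}).\tag{S.12}
$$

For fixed unit vectors $v$ and $z$, the terms averaged in $v'\Phi_\tau z$ are bounded by $\tau\|U_bv\|\|U_bz\|$. They therefore have sub-exponential norms at most $C\tau$. Take a $1/4$-net of the unit sphere on each support of size $s$, which gives at most $(9ep/s)^{2s}$ pairs $(v,z)$. Bernstein's inequality and a union bound (Vershynin (2018), Sections 2.8 and 4.4) show that, with probability at least $1-\delta$,

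$$
|\Phi_\tau-\mathbb E\Phi_\tau|_s\le C\tau\theta.\tag{S.13}
$$

*Step 4: part (c).* By (S.9), $\beta^*$ is feasible in (3.1). Hence $v=\hat\beta^{\rm sparse}-\beta^*$ satisfies

$$
\|v\|_1\le2\sqrt s\|v\|,\qquad\|\hat\Psi v\|_{(s)}\le\sqrt{s/k}\,\|\hat\Psi v\|_{(k)}\le2\sqrt{s/k}\,\lambda.
$$

Order the coordinates of $v$ by decreasing modulus, and split $v$ into consecutive pieces $v^{(j)}$ of size $s$. Then $\sum_j\|v^{(j)}\|\le\|v\|+\|v\|_1/\sqrt s\le3\|v\|$. Consequently, for all $B$ and $z$,

$$
|v'Bv|\le9|B|_s\|v\|^2,\qquad|v'z|\le3\|v\|\,\|z\|_{(s)}.
$$

Since $\|\Pi_b\Sigma_u\|_{\max}\le C/p$ and $s\le cp$, we have $v'\Psi_0v\ge\frac12M^{-K-1}\|v\|^2$. By (S.11)–(S.13) and $\Phi\succeq\Phi_\tau$,

$$
v'\hat\Psi v\ge\big\{\tfrac12M^{-K-1}-C\exp(-c\tau^{1/K})-C\tau\theta-Cs/p\big\}\|v\|^2.
$$

Choose $\tau$ to be a large constant, and then make $\theta$ and $s/p$ small through the constant in the hypotheses. The braces are then at least $\frac14M^{-K-1}$. On the other hand, $v'\hat\Psi v\le6\sqrt{s/k}\,\lambda\|v\|$. This proves (c).

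*Step 5: part (b).* Take $s=k=p$ and $\tau=C(\log n)^K$, so that the right side of (S.12) is at most $n^{-2}$. Then $\Phi=\Phi_\tau$ with probability at least $1-1/n$. By (S.11)–(S.13),

$$
\|\hat\Psi-\Psi_0\|\le C\{(\log n)^K\sqrt{p/n}+\rho_n\}.
$$

Group $g$ supplies a fraction at least $n_g/\{(2K+2)n\}$ of the blocks. The smallest singular value of $\Psi_0$ is therefore at least $M^{-K-1}\Delta/(2K+2)$. The hypothesis gives $\|\hat\Psi^{-1}\|\le C/\Delta$, and (S.9) proves (b).

*Step 6: part (a).* Let $E=\Sigma_u-\hat\Sigma$, so that $\|E\|\le\|E\|_1\le C\rho_n$. Put

$$
z=X_g'Y_g/n_g-\Lambda'\gamma_g^*-\Sigma_u\beta^*.
$$

Assumptions 1 and 2 give $\mathbb E\|x\|^4\le Cp^2$ and $\mathbb E(\|x\|^2y^2)\le Cp$. Chebyshev's inequality, applied in the Euclidean and Frobenius norms, shows that with probability at least $1-\delta$,

$$
\|z\|\le C\sqrt{p/n_g},\qquad\|X_g'X_g/n_g-L-\Sigma_u\|\le Cp/\sqrt{n_g}.
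$$

Thus $\|X_g'X_g/n_g-\hat\Sigma-L\|\le p\varepsilon$, where $\varepsilon=C(n_g^{-1/2}+\rho_n/p)$ is small. By Weyl's inequality, the eigenvalues of $\hat\Lambda\hat\Lambda'$ are of order $p$, and $\|\hat\Lambda'\hat\Lambda-L\|\le2p\varepsilon$.

Let $P=(\hat\Lambda\hat\Lambda')^{-1}\hat\Lambda\Lambda'$. Then

$$
\|\hat\Lambda-P\Lambda\|=\|(\hat\Lambda\hat\Lambda')^{-1}\hat\Lambda(\hat\Lambda'\hat\Lambda-L)\|\le C\sqrt p\,\varepsilon.
$$

It follows that $\|\Lambda'(P'P-I)\Lambda\|\le Cp\varepsilon$, and so $\|P'P-I\|\le C\varepsilon$. The orthogonal polar factor $O_g$ of $P$ therefore satisfies $\|P-O_g\|\le C\varepsilon$. This gives the bound for the loadings.

Finally,

$$
\hat\gamma_g-P\gamma_g^*=(\hat\Lambda\hat\Lambda')^{-1}\hat\Lambda\{z+E\beta^*-\hat\Sigma(\hat\beta-\beta^*)\}.
$$

The first and third terms contribute at most $C/\sqrt{n_g}$ and $C\|\hat\beta-\beta^*\|/\sqrt p$. The second contributes at most

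$$
Cp^{-1}\{\|\Lambda E\beta^*\|+\sqrt p\,\varepsilon\|E\beta^*\|\}\le C(\rho_n\|\beta^*\|_1/p+\varepsilon).
$$

This proves (a). ∎

*Proof of Corollary 1.* We have $\|\beta^*\|_1\le M\sqrt s$, and hence $\bar\varphi\le C\sqrt s\le C\sqrt p$. By (4.3), $\sqrt s\,\rho_n/p\le n^{-1/2}$. Thus $\lambda_k\le C\sqrt{k\log(ep/k)/n}$, which gives both rates for $\beta^*$. Since $s\log(ep/s)\le p$, the last two terms in Theorem 1(a) are at most $C/\sqrt n$. ∎

### S4. Proof of Theorem 2

We use the two-point and Fano bounds in Tsybakov (2009), Chapter 2. Revealing the latent variables $f_{g,i}$ and $u_{g,i}$ can only help an estimator.

For (a), set $\beta^*=0$, and compare $\gamma_g^*=0$ with a vector of norm $n_g^{-1/2}$. With the latent variables revealed, the Kullback–Leibler divergence is $1/2$. Rotations preserve norms, so the two-point bound applies.

For (c), set all $\gamma_g^*=0$. There is a set of $s$-sparse unit vectors with pairwise distances at least $c$ and log-cardinality at least $cs\log(ep/s)$; see Raskutti, Wainwright and Yu (2011). For $s>p/4$, use sparsity $\lfloor p/4\rfloor$. Scale this set by a small constant times $\min\{1,\sqrt{s\log(ep/s)/n}\}$. The divergence between $\beta$ and $\tilde\beta$ is at most $n\|\beta-\tilde\beta\|^2/2$, so Fano's bound gives (c). The case $s=p$ gives the first term of (b).

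For the second term of (b), choose a unit vector $v$ with $\sum_gn_g\|Q_gv\|^2=n\Delta$. Compare the two parameter values

$$
\beta^*=\pm tv,\qquad\gamma_g^*=\mp t(\Lambda_g\Lambda_g')^{-1}\Lambda_gv,\qquad t=\tfrac12\min\{1,(n\Delta)^{-1/2}\}.
$$

They satisfy the norm constraints when $p\ge M$. In group $g$, $\operatorname{cov}(x,y)=\pm tQ_gv$, and $\operatorname{cov}(x)$ acts as the identity on $Q_gv$. Hence $y$ given $x$ is normal with mean $\pm tx'Q_gv$. Its variance is at least one and does not depend on the sign. The divergence between the laws of the observed data is thus at most $2t^2n\Delta\le1/2$. The two-point bound completes the proof. ∎

### S5. Proof of Theorem 3

We first construct models whose laws are polynomials in a covariance matrix. We then match the moments of two priors on that matrix.

*Step 1: a family of models.* Let $v_1,\dots,v_J$ be the coordinate vectors of $\mathbb R^{K+2}$, together with their pairwise sums and differences. The matrices $v_jv_j'$ span the symmetric matrices and sum to $(2K+3)I$. Hence there are affine functions $\alpha_j$ such that

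$$
V=\sum_j\alpha_j(V)v_jv_j',
$$

with $0<\alpha_j(V)<1$ for all symmetric $V$ near $I$. Let $P_V$ put mass $\alpha_j(V)/(2J)$ at each of $\pm\sqrt Jv_j$, and the remaining mass at zero. This law is centered, has covariance $V$, and is affine in $V$.

Let $\mathcal N$ be a small open neighborhood of $(I_K,0,0)\in\mathbb R^{K\times(K+2)}$. For $B=(B_1,b_2,b_3)\in\mathcal N$ and small $t$, put

$$
V=B'B+\Omega_t,\qquad\Omega_t=\operatorname{diag}\Big\{0_{K\times K},\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}\Big\}.
$$

This matrix is near $I$. Draw $(z',x_1,y)'$ from $P_V$, where $z\in\mathbb R^K$. For $2\le j\le p$, set the $j$th covariate to $x_j=z_{k(j)}+u_j$. Here $k(j)$ cycles through $1,\dots,K$, and the $u_j$ are independent standard normal variables, independent of $(z,x_1,y)$. Define

$$
f=(B_1')^{-1}z,\qquad u_1=x_1-b_2'f,\qquad\epsilon=y-b_3'f-tu_1.
$$

The form of $V$ shows that $(f,u_1,\epsilon)$ has identity covariance. Thus (2.1) holds with $\Sigma_u=I$, $\gamma^*=b_3$ and $\beta^*=(t,0,\dots,0)'$.

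The first column of $\Lambda$ is $b_2$. The others are columns of $B_1$, each repeated at least $p/(2K)$ times. The variables $f$, $u_1$ and $\epsilon$ are uniformly bounded. Assumptions 1–3 therefore hold with a constant depending only on $K$.

The law of one observation is affine in $V$. The joint law of $n_g\le K$ observations is therefore a polynomial in $V$ of degree at most $K$.

*Step 2: matching moments.* We claim that no nonzero polynomial $h$ of degree at most $K$ on the symmetric matrices vanishes on $\{B'B:B\in\mathcal N\}$.

Suppose that $h$ vanishes there. Then $h(B'B)=0$ for every $B$. By scaling, each homogeneous part $h_j$ vanishes on all positive semidefinite matrices of rank at most $K$. In particular, $h_j(\sum_{i\le j}s_iz_iz_i')=0$ for all $s_i>0$ and all vectors $z_i$. The coefficient of $s_1\cdots s_j$ shows that the symmetric multilinear form of $h_j$ vanishes at $(z_1z_1',\dots,z_jz_j')$. Such rank-one matrices span the symmetric matrices, so $h_j=0$. This proves the claim.

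Let $\mu(V)$ list the nonconstant monomials of degree at most $K$ in the distinct entries of $V$. By the claim, $\{\mu(B'B):B\in\mathcal N\}$ lies in no affine hyperplane. Its convex hull $\mathcal C$ therefore has nonempty interior.

Choose a finitely supported probability measure $\pi_0$ on $\mathcal N$ such that $\int\mu(B'B)\,d\pi_0$ is interior to $\mathcal C$. By continuity, for some small $t_0>0$ depending only on $K$, the vector $\int\mu(B'B+\Omega_0-\Omega_{t_0})\,d\pi_0$ is still in $\mathcal C$. It thus equals $\int\mu(B'B)\,d\pi_1$ for a finitely supported probability measure $\pi_1$ on $\mathcal N$. Consequently, every polynomial $h$ of degree at most $K$ satisfies

$$
\int h(B'B+\Omega_0)\,d\pi_0=\int h(B'B+\Omega_{t_0})\,d\pi_1.\tag{S.14}
$$

*Step 3: conclusion.* Under the first prior, set $t=0$ and draw the matrices $B$ of the $G$ groups independently from $\pi_0$. Under the second, set $t=t_0$ and draw them from $\pi_1$. By Step 1 and (S.14), the data have the same marginal law under both priors.

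The open balls of radius $t_0/2$ around the two values of $\beta^*$ are disjoint. For any estimator, the two average error probabilities therefore sum to at least one. Some model in the support of one of the priors has error probability at least $1/2$. ∎
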